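# THE ERROR OF THE APPROXIMATE PLATEAU PROBLEM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Schechter [1] proved that relaxation converges to the solution of an approximate Plateau problem, in which the derivatives in the area integral are replaced by forward differences of step $h$. It remains to say how far this solution is from the minimal surface. Over a nonconvex domain the minimal surface $u$ need not take its boundary values $\phi$. It is then completed by a vertical wall, which it meets with infinite slope, and the usual analysis of the truncation error fails.

We find the leading term of the error. Let the plane domain $\Omega$ and the data be smooth, and let the frontier of the concave part of $\partial\Omega$ have length zero, as it does for every analytic domain. We show that the discrete and exact least areas satisfy
$$G_h^*=A^*+2^{-1/3}\alpha\,h^{2/3}\int_{\partial\Omega}|\kappa\,n_1n_2(n_1-n_2)|^{2/3}\,|\phi-u|\,d\tau+o(h^{2/3}).\tag{1.1}$$
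Here $\kappa$ is the curvature, $n$ the normal, and $-\alpha=-2.338\ldots$ the first zero of the Airy function. There is a similar formula for the flux through the wall.

Two further results need an additional hypothesis: each boundary curve carries a wall everywhere or nowhere, and the surface is smooth up to its edge, with finite slope where there is no wall. We then show that the error of the computed surface, measured along the normal, is $h^{2/3}$ times an explicit Jacobi field, up to $o(h^{2/3})$ in $L^1_{\rm loc}$. Thus the error made at the wall spreads into the interior. We also show that $O(h^{-2}\log(1/h))$ sweeps of relaxation, from any guess bounded by $\max|\phi|$, bring the area within $o(h^{2/3})$ of $G_h^*$. This is the order of Liebmann's count for Laplace's equation.

Finite element error bounds for minimal surfaces that are smooth up to the boundary were given by Johnson and Thomée [2] and Rannacher [3]. Jouron [4] studied the approximation of generalized solutions. For the related problem of total variation smoothing, mollification gives an energy error $O(h^{1/2})$ [5; 6]. The closest work is that of Caillaud and Chambolle [7], who found the order $h^{2/3}$ in that problem for a straight diagonal jump. The width of our boundary layer, and a constraint of Riccati type on the dual field, are already present in their one-dimensional analysis. Averaging a dual field over the sides of the mesh is a device used in [8], and §7 adapts the duality argument of Aubin and Nitsche. For (1.1) we must do without any regularity of $u$ at the inflection points of $\partial\Omega$; even for smooth data its trace may be discontinuous [9].

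**2. Definitions.** Let $\Omega$ be a bounded connected plane domain and $\phi$ a function of compact support in the plane. Let $s$ be the distance to $\partial\Omega$, counted positive inside. In a collar about $\partial\Omega$ put $n=\nabla s$ and $t=n^\perp=(-n_2,n_1)$, and let $\tau$ be the arc length of the nearest boundary point. The curvature $\kappa(\tau)$ is signed so that $\nabla\tau=t/(1+\kappa s)$. Thus $\kappa>0$ where $\Omega$ is concave. Functions of $\tau$ are regarded as functions on the collar. We assume throughout that

(a) $\partial\Omega$ and $\phi$ are of class $C^\infty$,

(b) the frontier in $\partial\Omega$ of the set $\{\kappa>0\}$ has length zero.

Let $A^*$ be the minimum, over functions $v$ of bounded variation, of
$$A(v)=\int_\Omega|(\nabla v,1)|+\int_{\partial\Omega}|v-\phi|\,d\tau .$$
We use three known facts.

1. A minimizer $u$ exists. It is bounded, belongs to $W^{1,1}(\Omega)\cap C^\infty(\Omega)$, solves the minimal surface equation, and is unique up to an additive constant [10, Chapter 14].
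2. On every open arc where $\kappa\le0$ we have $u=\phi$ (Miranda; see [10, Chapter 15]). Hence $u$ is unique.
3. Where $\kappa>0$, $u$ is continuous up to the boundary and its trace is locally Lipschitz (Simon [11]).

Put $j=\phi-u$ on $\partial\Omega$. The set $\Gamma=\{\kappa>0,\ j\ne0\}$ is open, and $j=0$ almost everywhere outside it. The wall stands over $\Gamma$.

We identify plane vectors with horizontal vectors in three dimensions. Put
$$W=|(\nabla u,1)|,\qquad N=(\nabla u,1)/W=(z,1/W).$$
Since $\operatorname{div}z=0$, the normal trace $\sigma=-z\cdot n$ exists, and $|\sigma|\le1$. Differentiating $A(\phi+c(u-\phi))$ at $c=1$ gives $\int z\cdot\nabla(u-\phi)+\int|j|\,d\tau=0$. With Green's formula this yields
$$\sigma j=|j|,\qquad A^*=\int_\Omega N\cdot(\nabla\phi,1)\,dx.\tag{2.1}$$
In particular $\sigma=\operatorname{sign}j$ on $\Gamma$.

Let $\Omega_h$ be the set of nodes of $h\mathbb Z^2$ in $\Omega$ whose four neighbors lie in $\bar\Omega$. A lattice function $U$ is *admissible* if $U=\phi$ off $\Omega_h$. Let $\nabla_h$ be the forward difference gradient, and put $DU=(\nabla_hU,1)$ and $N_U=DU/|DU|$. We write $\sum'$ for $h^2$ times the sum over
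$$S_h=\Omega_h\cup(\Omega_h-he_1)\cup(\Omega_h-he_2)\subset\bar\Omega .$$
The approximate Plateau problem is to minimize
$$G_h(U)=\sum{}'|DU|$$
over admissible $U$. Its Euler equations are those of [1, (8.2)]. (The sum in [1, (7.1)] may omit boundary terms that occur in these equations. We keep all terms that contain an unknown.)

Let $U_h$ be the minimizer, and put $G_h^*=G_h(U_h)$, $W_h=|DU_h|$ and $N_h=N_{U_h}$. A relaxed value is a weighted mean of its four neighbors, so relaxation preserves the bound $|U|\le\max|\phi|$, and $U_h$ satisfies it [1, §8]. The Euler equations read
$$\sum{}'N_h\cdot\nabla_hE=0\quad\text{whenever }E=0\text{ off }\Omega_h.\tag{2.2}$$

Let $Q_P$ be the square of side $h$ centered at the node $P$. Lattice functions are extended as constants on these squares. For a continuous field $Y$, let $\langle Y\rangle(P)$ have as components the means of $Y_1$ over the right side of $Q_P$, of $Y_2$ over its top side, and of $Y_3$ over $Q_P$. For a continuous plane field $Y$ with integrable derivatives, and $E$ as in (2.2), the divergence theorem gives
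$$\sum{}'\langle Y\rangle\cdot\nabla_hE=-\int E\operatorname{div}Y\,dx.\tag{2.3}$$

Finally put $\epsilon=h^{2/3}$ and, on $\Gamma$,
$$\beta=n_1^2t_1+n_2^2t_2=n_1n_2(n_2-n_1),\qquad \ell=\Big(\frac{\beta^2}{2\kappa}\Big)^{1/3},\qquad\lambda=\alpha\kappa\ell .$$
Let $\Lambda=\int_\Gamma\lambda|j|\,d\tau$. The open set $\Gamma'=\Gamma\cap\{\beta\neq0\}$ has full measure in $\Gamma$, because $\kappa\ne0$ there. Over $\Gamma'$ we use the stretched distance $X=s/(\epsilon\ell)$.

**3. The error in the area.** Formula (1.1) may now be stated as follows.

THEOREM 3.1. *If* (a) *and* (b) *hold, then $G_h^*=A^*+\Lambda h^{2/3}+o(h^{2/3})$ as $h\to0$.*

The proof occupies §§4 and 5. The constant has a simple explanation. If the wall is spread over the distances $s>0$ with density $\psi^2$, forward differences overestimate its area by about $\frac12h^2\beta^2|j|\int\psi_s^2\,ds$ per unit length. Moving it away from the concave boundary costs $\kappa|j|\int s\psi^2\,ds$. The least value of the sum is given by the first eigenvalue of Airy's equation.

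Fix $0<\delta<1$ and put $r=\delta\epsilon$, so that $h^2/r^2=\epsilon\delta^{-2}$. The letter $C$ denotes constants that depend only on $\Omega$ and $\phi$. The symbols $O$ and $o$ refer to $h\to0$, with $\delta$ and all auxiliary choices fixed.

Let $\rho$ be a smooth radial mollifier of radius $r$, obtained by scaling the square of a fixed smooth function. Let $k$ be its convolution with the uniform probability measure on $Q_0$. We consider kernels $k_i=k*\pi_i$, $i=1,2,3$, where the $\pi_i$ are probability measures on $\{|x|\le h\}$. For small $h$ they vanish outside $\{|x|<2r\}$, and
$$\int k_i\,dx=h^2\sum_{P\in h\mathbb Z^2}k_i(P-x)=1\quad\text{for all }x.\tag{3.1}$$
Write $\mathcal KY=(k_1*Y_1,\,k_2*Y_2,\,k_3*Y_3)$. The kernels differ at the first order in $h/r$, but lengths increase only at the second.

LEMMA 3.2. *For a bounded field $Y$ and a finite vector measure $m$,*
$$|\mathcal KY(x)|\le(1+C\epsilon\delta^{-2})\sup_{|x'-x|\le2r}|Y(x')|,\tag{3.2}$$
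$$h^2\sum_P|\mathcal Km(P)|\le(1+C\epsilon\delta^{-2})\,|m|(\mathbb R^2).\tag{3.3}$$

**Proof.** Let $\bar k=(k_1+k_2+k_3)/3$. Both $k_i(x)$ and $\bar k(x)$ are means of values of $\rho$ within $2h$ of $x$, and $\sqrt\rho$ has Lipschitz constant $Cr^{-2}$. Hence $|\sqrt{k_i}-\sqrt{\bar k}|\le Chr^{-2}$. Since $k_i\le3\bar k$, it follows that $(k_i-\bar k)^2\le Ch^2r^{-4}\bar k$. Integrating over $\{\bar k>0\}$ and using (3.1),
$$\int\frac{k_i^2}{\bar k}=1+\int\frac{(k_i-\bar k)^2}{\bar k}\le1+C\frac{h^2}{r^2}.$$
Schwarz's inequality gives $(k_i*Y_i)^2\le(1+Ch^2r^{-2})\,\bar k*Y_i^2$, and summation over $i$ proves (3.2).

For suitable unit vectors $Y(P)$, the left side of (3.3) equals
$$\sum_i\int\Big[h^2\sum_Pk_i(P-x)Y_i(P)\Big]dm_i(x).$$
The same argument, with lattice sums in place of integrals, bounds the length of the vector in brackets.

**4. The upper bound.** We construct an admissible $V$ such that
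$$G_h(V)\le A^*+\epsilon(\Lambda+C\delta)+o(\epsilon).\tag{4.1}$$

Choose $a\in C_c^\infty(\Gamma')$ such that $\{a\ne0\}$ consists of finitely many arcs, $0\le a/j\le1$ on $\Gamma$, and $\int|j-a|\,d\tau\le\delta^3$. The function $\operatorname{Ai}(X-\alpha)$ vanishes at $0$, is positive for $X>0$, and solves $-\psi''+X\psi=\alpha\psi$. Cutting it off at both ends gives a smooth $\psi$ on the line, positive on $(0,R)$ and zero elsewhere, with
$$\int\psi^2\,dX=1,\qquad\int(\psi'^2+X\psi^2)\,dX\le\alpha+\delta .$$
We take $R$ so large that $R\ell>5$ on the support of $a$, and define the layer function
$$w=a(\tau)\int_X^\infty\psi^2 .$$

LEMMA 4.1. *If $\vartheta$ is a lattice function with $0\le\vartheta\le1$ that vanishes for $s>5r$, then*
$$\sum{}'|\nabla_hw-\vartheta\nabla a|\le\int|a|\,d\tau+\epsilon(\Lambda+C\delta)+o(\epsilon).$$

**Proof.** Put $F=\nabla_hw-\vartheta\nabla a$, and let $e$ be a fixed smooth field equal to $-\sigma n$ near the support of $a$ in $\partial\Omega$. We split $|F|$ into $F\cdot e$ and $|F|-F\cdot e$.

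For the first part, note that $e\cdot\nabla a=0$ in the layer and that $\sum'|\nabla_hw|=O(1)$. Subtract from $w$ a fixed smooth function equal to $a(\tau)$ near $\partial\Omega$. Since $\psi$ vanishes to infinite order at $0$, the difference is $O(h^2)$ within $3h$ of $\partial\Omega$. Applying (2.3) to it, we get
$$\sum{}'F\cdot e=\int_\Omega\nabla w\cdot e\,dx+O(h)=\int|a|\,d\tau+\epsilon\int\kappa\ell|a|\,d\tau\int X\psi^2\,dX+O(h).$$

For the second part put $b^2=|a|\psi^2/(\epsilon\ell)$. Since $h^2=\epsilon^3$, Taylor's formula gives
$$F=b^2e-\frac{a\psi\psi'}{\sqrt\epsilon\,\ell^2}\,(n_1^2,n_2^2)+O(1).$$
The middle term is $O(|b|)$, so $|F|-F\cdot e$ is bounded uniformly in $h$. The component of $(n_1^2,n_2^2)$ along $t$ is $\beta$. Therefore, locally uniformly on the set $\{a\psi\ne0\}$ of the $(X,\tau)$-plane,
$$|F|-F\cdot e\longrightarrow\frac{|a|\beta^2\psi'^2}{2\ell^3}=\kappa|a|\psi'^2 .$$
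This set is a finite union of rectangles, and for small $h$ the field $F$ vanishes outside any given neighborhood of its closure. The element of area is $\epsilon\ell(1+\kappa s)\,dX\,d\tau$. Hence the second part contributes $\epsilon\int\kappa\ell|a|\,d\tau\int\psi'^2dX+o(\epsilon)$, and the lemma follows.

Now extend $u$ to the outer collar by $\phi-a$. Let $\Phi(x)=x+3r\,\tilde n(x)$, where $\tilde n$ is a fixed smooth field of compact support equal to $n$ near $\partial\Omega$, and let $v=u\circ\Phi^{-1}$. Put $V=k*v+w$ on $\Omega_h$ and $V=\phi$ elsewhere.

Since $k$ is even, $|k*v+w-\phi|\le Cr+O(r^2)$ within $3h$ of $\partial\Omega$. There are at most $C/h$ nodes there. Thus $G_h(V)$ differs from $\sum'|D(k*v+w)|$ by at most $Cr+o(\epsilon)$.

Let $m$ be the vector measure $(\nabla v,dx)$. Then $D(k*v)=\mathcal Km$, where $\pi_i$ is uniform on the segment from $0$ to $-he_i$ for $i=1,2$, and $k_3=k$. Split $m=m'+m''$, with $m'$ its restriction to $\Phi(\bar\Omega)$. Since $|j-a|=|j|-|a|$,
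$$|m'|(\mathbb R^2)\le(1+Cr)\Big(A^*-\int|a|\,d\tau\Big).$$

Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\int_\Omega(1-\chi)W\le\delta^3$. The mass of $(1-\chi)m'$ is at most $2\delta^3+o(1)$, and we apply (3.3) to this measure. The measure $\chi m'$ has a density with gradient $O(1)$. Hence $\mathcal K(\chi m')=k*(\chi m')+O(h)$, and by (3.1) the lattice sum of $|k*(\chi m')|$ is at most the mass of $\chi m'$. Together these give
$$\sum{}'|\mathcal Km'|\le A^*-\int|a|\,d\tau+C\delta\epsilon+o(\epsilon).$$

The field $\mathcal Km''$ vanishes for $s>5r$. On the rest of $S_h$ it differs by at most $C+o(1)$ from $-\vartheta\nabla a$, where $\vartheta=k*1_{\{s<3r\}}$. Adding Lemma 4.1 to the last estimate proves (4.1).

**5. The lower bound.** We first determine where the discrete area lies. Let $\mu_h$ be the measure with mass $h^2W_h(P)$ at each $P\in S_h$.

LEMMA 5.1. *The measures $\mu_h$ converge weakly on $\bar\Omega$ to $\mu=W\,dx+|j|\,d\tau$.*

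**Proof.** By (4.1), $\limsup G_h^*\le A^*$. Along a subsequence, $\mu_h$ has a limit $\mu'$ of mass at most $A^*$, and $U_h$ converges in $L^1$ to a function $v$ of bounded variation equal to $\phi$ off $\Omega$. The vector measures with masses $h^2DU_h(P)$, $P\in S_h$, converge to the restriction of $(\nabla v,dx)$ to $\bar\Omega$. Its variation measure is at most $\mu'$ and has mass $A(v)\ge A^*$. Hence $v=u$ and $\mu'=\mu$.

In the collar put
$$y=\sigma\nabla^\perp\tau=-\frac{\sigma n}{1+\kappa s}.$$
Extend $N$ to the outer collar by $y$. Then $z$ has zero divergence across $\partial\Omega$, and $|N|\le1+C|s|$ outside $\Omega$. Near any closed arc of $\Gamma'$ the field $y$ is smooth, and $z=y+\nabla^\perp f$, where $f$ is Lipschitz and vanishes for $s\le0$.

LEMMA 5.2. *Let $K_1\subset\Gamma'$ be a finite union of closed arcs. For $\tau\in K_1$ and all sufficiently small $s>0$,*
$$f^2\le\kappa s^3,\qquad\int_{K_1}W(s,\tau)^{-1}\,d\tau\le C\sqrt s.\tag{5.1}$$

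**Proof.** In $\Omega$ the gradient of $\sigma\tau+f$ has length $|z|\le1$. Join $(s,\tau)$ to the boundary by the two curves $(s\theta^2,\ \tau\pm b(1-\theta))$, $0\le\theta\le1$. Each has length at most $b+\bar\kappa sb/3+2s^2/(3b)$, where $\bar\kappa$ is the maximum of $\kappa$ within $b$ of $\tau$. This number bounds both $|f+b|$ and $|f-b|$. Taking $b=(2s/\kappa)^{1/2}$, we find that $\limsup_{s\to0}f^2/(\kappa s^3)\le8/9$, uniformly on $K_1$. This proves the first inequality.

For the second, integrate over $K_1$ the inequality
$$W^{-2}=1-|z|^2\le2(1+\sigma z\cdot n)\le2(\kappa s-\sigma f_\tau),$$
and use the bound on $f$ and Schwarz's inequality.

The next lemma is the main step. It modifies $N$ so that its flux is nearly unchanged, while its discrete length is less than one along the wall.

LEMMA 5.3. *There exist a lattice field $Z$ and a lattice function $q=O(1)$ such that*
$$\limsup_{h\to0}\int q\,d\mu_h\le-\Lambda+C\delta,\tag{5.2}$$
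*and, uniformly for admissible $U$ with $|U|\le\max|\phi|$,*
$$\tfrac12\sum{}'|DU|\,|N_U-Z|^2\le G_h(U)-A^*+\epsilon\sum{}'q\,|DU|+C\delta\epsilon+O(h).\tag{5.3}$$

**Proof.** *Choice of parameters.* Fix a smooth nonincreasing $\zeta$, equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. The logarithmic derivative $\Theta_0$ of $\operatorname{Ai}(X-\alpha+\delta/2)$ is smooth for $X\ge0$. It satisfies $\Theta_0'+\Theta_0^2=X-\alpha+\delta/2$, and $\Theta_0\sim-\sqrt X$ at infinity. Multiplying by $\zeta(X/R_1)$ with $R_1$ large, and extending to $X<0$, we obtain $\Theta\in C_c^\infty(\mathbb R)$ with
$$\Theta'+\Theta^2\le X-\alpha+\delta\qquad(X\ge0).\tag{5.4}$$
We then choose, in this order:

1. $\eta_0\in C_c^\infty(\Gamma')$ with $0\le\eta_0\le1$ and $\int(1-\eta_0)|j|\,d\tau\le\delta^3$.
2. Finite unions of closed arcs $K,K_1\subset\Gamma'$ with $\operatorname{supp}\eta_0\subset\operatorname{int}K$ and $K\subset\operatorname{int}K_1$. Put $\kappa_0=\min_{K_1}\kappa$.
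3. $L\ge8$ so large that $\Theta(X)=0$ for $|s|\ge L\epsilon/2$, $\tau\in K_1$, and that the last inequality in (5.8) below holds.
4. $\eta_1\in C_c^\infty(\operatorname{int}K_1)$ with $0\le\eta_1\le1$, equal to $1$ near $K$, such that $\int_{\operatorname{supp}\eta_1\setminus K}|j|\,d\tau\le\delta/L$.
5. $s_0\le(\delta/L)^2$ so small that $\sqrt{s_0}\max|\eta_1'|\le1$ and $\int_{0<s<4s_0}W\le\min(\delta^3,\delta/L)$. We also require (5.1) and $|y|^2\le1-\frac74\kappa s$ over $K_1$ for $0<s\le4s_0$.

*Replacement of $N$ by $y$ near the wall.* In $\Omega$ put
$$\eta=\eta_1(\tau)\zeta(s/s_0),\qquad\gamma=\eta^2\min(1,L\epsilon/s),$$
$$\tilde N=\big(z-\nabla^\perp(\gamma f),\ (1-\gamma)/W\big),$$
and let $\tilde N=N$ outside. The horizontal part of $\tilde N$ has zero divergence. Where $\gamma>0$ we have $\tilde N=(1-\gamma)N+\gamma(y-f\nabla^\perp\gamma/\gamma)$, so by convexity
$$|\tilde N|^2\le1+\gamma(|y|^2-1)+2|f|\,|\nabla\tau\cdot\nabla\gamma|+f^2|\nabla\gamma|^2/\gamma .$$
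Where $\eta$ is identically $1$, the term $\nabla\tau\cdot\nabla\gamma$ vanishes and $|\nabla\gamma|\le\gamma/s$. By (5.1),
$$|\tilde N|^2\le1-\tfrac34\kappa\min(s,L\epsilon)\qquad\text{there}.\tag{5.5}$$
On the whole support of $\eta$ we have $s|\nabla\eta|\le C$ and $\sqrt s\,|\eta_1'|\le1$. Hence
$$|\tilde N|^2\le1+CL\epsilon .\tag{5.6}$$
We now add a tangential field and pass to the lattice:
$$\xi=-\sigma\sqrt\epsilon\,\eta_0\frac\beta\ell\,\Theta(X)\,t,\qquad Z=\langle k*\tilde N+\xi\rangle .$$
Note that $\langle k*\tilde N\rangle$ has the form $\mathcal K\tilde N$.

*The length of $Z$.* Let $\mathcal R=\{\tau\in K,\ 0\le s\le s_0\}$. Consider first a node of $\mathcal R$ with $s\le\frac34L\epsilon$. Within $2r$ of it $\tilde N=y$, so $\langle k*\tilde N\rangle=y+O(h)$. Also $\langle\xi\rangle_i=\xi_i+\frac h2\partial_i\xi_i+O(h)$. Thus $Z_3=0$, and for $i=1,2$,
$$-\sigma Z_i=(1-\kappa s)n_i+\sqrt\epsilon\,\eta_0\frac\beta\ell\Theta\,t_i+\frac\epsilon2\,\eta_0\frac\beta{\ell^2}\Theta'\,n_it_i+o(\epsilon).$$
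Since $\sum n_i^2t_i=\beta$ and $\beta^2/\ell^2=2\kappa\ell$, (5.4) gives
$$\begin{aligned}|Z|^2&=1+2\epsilon\kappa\ell\,(\eta_0^2\Theta^2+\eta_0\Theta'-X)+o(\epsilon)\\&\le1-2\epsilon(\alpha-\delta)\kappa\ell\eta_0+o(\epsilon).\end{aligned}\tag{5.7}$$
At all other nodes of $S_h$ we have $\langle\xi\rangle=0$. At the other nodes of $\mathcal R$, (3.2) and (5.5) give
$$|Z|^2\le(1+C\epsilon\delta^{-2})(1-\tfrac38\kappa_0L\epsilon)\le1-2\epsilon\sup\lambda .\tag{5.8}$$
For $s\ge4s_0$ the field $\tilde N=N$ is smooth nearby, and $|Z|\le1+O(h)$. Elsewhere we use (3.2) and (5.6). We conclude that $|Z|^2\le1+2\epsilon q$, where

- $q=-(\alpha-\delta)\kappa\ell\eta_0+o(1)$ on $\mathcal R$;
- $q=o(1)$ for $s\ge4s_0$;
- $q=C\delta^{-2}$ at the remaining nodes, increased by $CL$ within $2r$ of $\operatorname{supp}\eta$.

The closure of the third region has $\mu$-measure at most $2\delta^3$. Its intersection with $\operatorname{supp}\eta$ has $\mu$-measure at most $2\delta/L$. Thus (5.2) follows from Lemma 5.1.

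*The flux of $Z$.* Both $\xi$ and $\operatorname{div}\xi$ are $O(\sqrt\epsilon)$, and they are supported on a set of area $O(\epsilon)$. By (2.3) with $E=U-\phi$,
$$\sum{}'Z\cdot DU=\sum{}'\mathcal K\tilde N\cdot D\phi+O(h).$$
Transfer the kernels to $D\phi$. By (3.1), the $i$th component $\sum'k_i(P-x)(D\phi)_i(P)$ differs from that of $(\nabla\phi(x),1)$ by at most $Cr$ when $s(x)>3r$. It vanishes when $s(x)<-3r$, and is bounded by $C$ in between. The last sum therefore differs by at most $Cr$ from
$$\int_\Omega\tilde N\cdot(\nabla\phi,1)\,dx=A^*-\int_\Omega\frac\gamma W\,dx .$$
Here we used (2.1) and the fact that $\gamma f=0$ on $\partial\Omega$. By (5.1), $\int\gamma/W\le CL\epsilon\sqrt{s_0}\le C\delta\epsilon$. Hence
$$\sum{}'Z\cdot DU\ge A^*-C\delta\epsilon-O(h).$$
Since $\frac12|DU|\,|N_U-Z|^2\le(1+\epsilon q)|DU|-Z\cdot DU$, this proves (5.3).

Take $U=U_h$ in (5.3) and discard the left side. Then (5.2) gives $G_h^*\ge A^*+\epsilon(\Lambda-C\delta)-o(\epsilon)$. Since $\delta$ is arbitrary, this and (4.1) prove Theorem 3.1.

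**6. The flux through the boundary.** For a function $\chi$ put $F_h(\chi)=\sum'N_h\cdot\nabla_h\chi$. By (2.2) this depends only on the values of $\chi$ off $\Omega_h$. It is the discrete counterpart of the flux $\int\sigma\chi\,d\tau$.

THEOREM 6.1. *Assume* (a) *and* (b). *If $\chi\in C_c^\infty(\mathbb R^2)$ and its restriction to $\partial\Omega$ has compact support in $\Gamma$, then*
$$F_h(\chi)=\int_\Gamma\sigma\chi\,(1+h^{2/3}\lambda)\,d\tau+o(h^{2/3}).$$

**Proof.** Let $\phi'=\phi+c\chi$, with $|c|$ so small that $j+c\chi$ has the sign of $j$ on $\Gamma$. For $v\in W^{1,1}$, the functional with data $\phi'$ is at least
$$\int_\Omega N\cdot(\nabla v,1)+\int_{\partial\Omega}\sigma(\phi'-v)\,d\tau=A^*+c\int\sigma\chi\,d\tau,$$
with equality for $v=u$. So $u$ is also the minimizer for $\phi'$.

If $U$ is admissible for $\phi'$, then (2.2) gives
$$G_h(U)\ge\sum{}'N_h\cdot DU=G_h^*+cF_h(\chi).$$
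Applying Theorem 3.1 to $\phi'$ and to $\phi$, we get $cF_h(\chi)\le c\int\sigma\chi(1+\epsilon\lambda)\,d\tau+o(\epsilon)$. Both signs of $c$ are allowed, and the theorem follows.

**7. The error in the surface.** We now assume in addition that

(c) $\Gamma$ is a union of components of $\partial\Omega$, $u$ is $C^\infty$ up to $\Gamma_0=\partial\Omega\setminus\Gamma$, and the closure $\Sigma$ of the graph of $u$ is a $C^\infty$ surface with boundary.

The outer component of $\partial\Omega$ has convex points, so it belongs to $\Gamma_0$. Let $d$ be the distance to $\Gamma$, or $1$ if $\Gamma$ is empty.

By (2.1), $N=-\sigma n$ on $\Gamma$. Thus $\Sigma$ is tangent to the wall, and near its edge it is a graph $s=S(\tau,x_3)$ with $S=|\nabla S|=0$ on the edge. The edge is nowhere vertical, because the trace of $u$ is Lipschitz. The vanishing of the mean curvature gives $\Delta S=\kappa$ on the edge. Hence $S$ is $\varrho^2$ times a smooth function equal to $\kappa/2$ there, where $\varrho$ is the distance to the edge in the $(\tau,x_3)$-plane. It follows that $(\sqrt s,\tau)$ are smooth coordinates on $\Sigma$, and that
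$$W^{-1}=\kappa\,\frac{d\tau}{dl}\,\varrho+O(\varrho^2)\quad\text{as }\varrho\to0,\tag{7.1}$$
where $l$ is arc length on the edge. In particular,
$$C^{-1}\le W\sqrt d\le C,\qquad|\nabla N|\le Cd^{-1/2},\qquad|\nabla^2u|\le Cd^{-3/2}.\tag{7.2}$$

Let $J=\Delta_\Sigma+|\mathrm{II}|^2$ be the Jacobi operator, where $\mathrm{II}$ is the second fundamental form. The function $1/W$ solves $J(1/W)=0$ and is positive both in the interior and over $\Gamma_0$. Hence the first Dirichlet eigenvalue of $-J$ is positive. Let $\omega$ be the continuous solution of
$$J\omega=0,\qquad\omega=\sigma\alpha\ell\ \text{ over }\Gamma,\qquad\omega=0\ \text{ over }\Gamma_0 .$$

THEOREM 7.1. *If* (a), (b) *and* (c) *hold, then for every compact $\Omega'\subset\Omega$,*
$$\int_{\Omega'}\big|U_h-u-h^{2/3}W\omega\big|\,dx=o(h^{2/3}).$$

To first order, the lattice behaves as if the wall stood at the distance $\alpha\ell h^{2/3}$ inside the domain. The proof uses the fact that the bounds of §§4 and 5 agree, which forces the error in the normal to be small. Put $\theta_h=|N_h-N|$.

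LEMMA 7.2. *We have $\sum'\theta_h^2=o(\epsilon)$. If $M=M(h)\to\infty$, then also*
$$\sum_{d\ge M\epsilon}{}'\,(W+W_h)\,\theta_h^2=o(\epsilon).$$

**Proof.** Fix $\delta$, and let $B$ be the set of nodes within $6r$ of $\Gamma_0$. By Lemma 5.3 and Theorem 3.1,
$$\sum{}'W_h|N_h-Z|^2\le C\delta\epsilon+o(\epsilon).\tag{7.3}$$
On both sides of $\Gamma_0$, $|z|$ is bounded by a constant less than one. By (3.2) the same is true of the horizontal part of $Z$ on $B$. Consequently every $U$ satisfies
$$|DU|\le C\big(1+|DU|\,|N_U-Z|^2\big)\quad\text{on }B.\tag{7.4}$$
Thus $B$ contributes at most $C\delta\epsilon+o(\epsilon)$ to each sum in the lemma.

Near $\Gamma$ the extended field $N$ is continuous, and $|N-y|\le C\sqrt d$. By (5.1), $|\tilde N-N|\le C\sqrt d\min(1,L\epsilon/d)$. With (7.2) and the bound on $\xi$, this gives
$$|Z-N|^2=O\big(\epsilon^2/(d+\epsilon)\big)\quad\text{off }B.\tag{7.5}$$
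Off $B$ we therefore have $\sum'|Z-N|^2=o(\epsilon)$ and $\sum'_{d\ge M\epsilon}W_h|Z-N|^2=O(\epsilon/M)$. Together with (7.3), this disposes of the weights $1$ and $W_h$.

For the weight $W$ we use the function $V$ of §4. By (2.2), (4.1) and Theorem 3.1,
$$\tfrac12\sum{}'|DV|\,|N_V-N_h|^2=G_h(V)-G_h^*\le C\delta\epsilon+o(\epsilon).$$
Near a node $P\notin B$ with $d\ge M\epsilon$ we have $V=k*v$. By (7.2), within $2r$ of $P$ the vectors $(\nabla v,1)$ have length comparable to $W(P)$ and direction $N(P)+O(\epsilon d^{-1/2})$. So does their mean. Passing to differences adds $O(hd^{-3/2})=O(W\epsilon d^{-1/2})$. Hence $|DV|\ge W/C$ and $|N_V-N|=O(\epsilon d^{-1/2})$. Over these nodes $\sum'W|N_V-N|^2=O(\epsilon^{3/2})$.

Each sum in the lemma is thus at most $C\delta\epsilon+o(\epsilon)$, and $\delta$ is arbitrary.

**Proof of Theorem 7.1.** Let $g$ be measurable, supported in $\Omega'$, with $|g|\le1$. The estimates below are uniform in $g$, with constants that may depend on $\Omega'$. Solve $Jp=-g$ with $p=0$ on $\partial\Sigma$, and put $\varphi=Wp$. By elliptic estimates and (7.1), $\varphi$ is bounded in $W^{2,8}(\Sigma)\subset C^{1,3/4}(\Sigma)$, and all its derivatives on $\Sigma$ are bounded near $\partial\Sigma$. It vanishes on $\Gamma_0$. Let $\varphi_0(\tau)$ be its trace on $\Gamma$.

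Put
$$T=\nabla\varphi-(z\cdot\nabla\varphi)N,\qquad Y=T/W,$$
and let $Y'$ be the horizontal part of $Y$. Up to a reflection, $T$ is the surface gradient of $\varphi$. Thus $|T|\le C$ and $|\nabla\varphi|\le CW$. The equation $Jp=-g$ is the linearized minimal surface equation $\operatorname{div}Y'=-g$.

Near $\Gamma$, $Y$ is a smooth function of $(\sqrt s,\tau)$ that vanishes at $s=0$. Hence $|Y|+|\partial_\tau Y|\le C\sqrt s$ and $|\nabla Y|\le C/\sqrt s$. Integrating $\operatorname{div}Y'=0$ in $s$ gives $|Y'\cdot n|\le Cs^{3/2}$. We extend $Y$ and $\varphi$ smoothly across $\Gamma_0$.

Since $T\cdot N=0$, at each node off $\Gamma$ we have the identity
$$Y\cdot DU_h-(N_h-N)\cdot\nabla\varphi=\Big(\frac{W_h}W-1\Big)T\cdot(N_h-N)+\tfrac12\theta_h^2\,z\cdot\nabla\varphi .$$
Comparing the third components of $N_h$ and $N$ gives $|W_h/W-1|\le W_h\theta_h$. So the right side is at most $C(W+W_h)\theta_h^2$ in absolute value.

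Let $M\to\infty$ so slowly that $M^3\epsilon\to0$ and $M\sum'\theta_h^2=o(\epsilon)$. Put $\chi=1-\zeta(d/(M\epsilon))$. By Lemma 7.2,
$$\sum{}'\chi Y\cdot DU_h=\sum{}'\chi\,(N_h-N)\cdot\nabla\varphi+o(\epsilon).\tag{7.6}$$

*The left side.* The oscillation of $\chi Y$ on a square $Q_P$ is at most $C(h^{3/4}+h(M\epsilon)^{-1/2})=o(\epsilon)$. We may therefore replace it by $\langle\chi Y\rangle$. By (2.3), the left side of (7.6) is
$$\int_\Omega\chi Y\cdot(\nabla\phi,1)-\int_\Omega(U_h-\phi)\operatorname{div}(\chi Y')+o(\epsilon).$$
With $u$ in place of $U_h$ the two integrals cancel, because $Y\cdot(\nabla u,1)=0$ and $u=\phi$ on $\Gamma_0$. Moreover $\int|\nabla\chi\cdot Y'|\le C(M\epsilon)^{3/2}=o(\epsilon)$. Hence the left side equals $\int g\,(U_h-u)+o(\epsilon)$.

*The right side.* Put $\tilde\varphi=\chi\varphi+(1-\chi)\varphi_0$. Then
$$\nabla\tilde\varphi-\chi\nabla\varphi=(1-\chi)\nabla\varphi_0+(\varphi-\varphi_0)\nabla\chi .$$
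Summed against $N_h-N$, the first term gives at most $C(M\epsilon\sum'\theta_h^2)^{1/2}=o(\epsilon)$. The second is a multiple of $n$ of length at most $CW$, supported in $2M\epsilon\le d\le3M\epsilon$. Since $|N+\sigma n|\le C\sqrt d$, we have $|(N_h-N)\cdot n|\le C(d+\theta_h^2)$. By Lemma 7.2 this term also gives $o(\epsilon)$.

Near $\Gamma$ the first and second derivatives of $\tilde\varphi$ are at most $C(d+M\epsilon)^{-1/2}$ and $C(d+M\epsilon)^{-3/2}$. We may therefore replace $\sum'N_h\cdot\nabla\tilde\varphi$ by $F_h(\tilde\varphi)$, and $\sum'N\cdot\nabla\tilde\varphi$ by its integral, again with error $C(h^{3/4}+h(M\epsilon)^{-1/2})$. So the right side of (7.6) is
$$F_h(\tilde\varphi)-\int_\Gamma\sigma\varphi_0\,d\tau+o(\epsilon).$$
At the relevant nodes off $\Omega_h$, $\tilde\varphi$ equals $\varphi_0$ near $\Gamma$ and is $O(h)$ near $\Gamma_0$. The latter values contribute $O(h)$ to $F_h$. Theorem 6.1 now yields
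$$\int g\,(U_h-u)\,dx=\epsilon\int_\Gamma\sigma\lambda\varphi_0\,d\tau+o(\epsilon).$$
This is uniform in $g$, because a convergent sequence of distributions on $\Gamma$ converges uniformly on bounded subsets of $C^\infty(\Gamma)$.

By (7.1), the inner conormal derivative of $p$ over $\Gamma$ is $\varphi_0\kappa\,d\tau/dl$. Green's formula on $\Sigma$ gives
$$\int_\Omega gW\omega\,dx=\int_\Gamma\omega\varphi_0\kappa\,d\tau=\int_\Gamma\sigma\lambda\varphi_0\,d\tau .$$
Taking for $g$ the sign of $U_h-u-\epsilon W\omega$ on $\Omega'$ completes the proof.

**8. Application to the relaxation process.** A *sweep* minimizes $G_h$ once in each nodal value, in an order that may change from sweep to sweep. Let $U^0$ be admissible with $|U^0|\le\max|\phi|$. Let $U^\nu$ be the result of $\nu$ sweeps, and put $\Delta_\nu=G_h(U^\nu)-G_h^*$.

THEOREM 8.1. *Let $h$ be small. Under* (a) *and* (b), *$\Delta_\nu\le C/(\nu h^2)$. If* (c) *also holds, there is a constant $C_1$, depending only on $\Omega$ and $\phi$, such that*
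$$\Delta_\nu\le\frac{Ch^{2/3}}{\nu h^2}=o(h^{2/3})\qquad\text{for }\ \nu\ge C_1h^{-2}\log(1/h).$$

**Proof.** The first assertion is a standard one for coordinate descent (compare [12]), and we recall the argument. As a function of the nodal values, $G_h$ is convex and its gradient has Lipschitz constant $8$. Hence each step lowers $G_h$ by at least $1/16$ of the squared change in the gradient. A component of the gradient vanishes when its node is relaxed, and at most six later steps of the sweep alter it. Thus $|\operatorname{grad}G_h(U^\nu)|^2\le96(\Delta_{\nu-1}-\Delta_\nu)$. By convexity,
$$h^2\Delta_\nu^2\le96\,(\Delta_{\nu-1}-\Delta_\nu)\sum{}'|U^\nu-U_h|^2.\tag{8.1}$$
The sum is bounded and $\Delta_0\le C/h$. So $1/\Delta_\nu$ increases by at least $h^2/C$ in each sweep.

Now assume (c). We claim that every admissible $U$ with $|U|\le\max|\phi|$ satisfies
$$\sum{}'|U-u|^2\le C(\Delta+\epsilon),\qquad\Delta=G_h(U)-G_h^*.\tag{8.2}$$
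With $\delta=\frac12$, Theorem 3.1 and (5.3), (7.4), (7.5) give
$$\sum{}'|DU|\,|N_U-N|^2\le C(\Delta+\epsilon).$$
Put $b=d\,|\nabla_hU-\nabla u|$ where $d>3h$, and $b=0$ elsewhere. Since $|\nabla_hU-\nabla u|\le2W|DU|\,|N_U-N|$, (7.2) gives $b\le C|DU|\,|N_U-N|/W$. If $|DU|\le2W$, then $b^2\le C|N_U-N|^2$. Otherwise $|N_U-N|\ge1/(2W)$, and $b\le C|DU|\,|N_U-N|^2$. Hence
$$\sum{}'\min(b,b^2)\le C(\Delta+\epsilon).$$

Choose a smooth field $H$ with $\operatorname{div}H=1$ in $\Omega$ and $H=0$ on $\Gamma$. To obtain it, solve Poisson's equation with zero Neumann data on $\Gamma$ and zero Dirichlet data on $\Gamma_0$. Then remove the tangential component of the gradient on $\Gamma$ by adding a rotated gradient.

Let $E=U-u$ on $\Omega_h$ and $E=0$ elsewhere. Let $E^*(P)$ be the maximum of $|E|$ at $P$, $P+he_1$ and $P+he_2$. We have $|\langle H\rangle|\le C(d+h)$. By (7.2), $(d+h)|\nabla_hE|$ is at most $Cb$ plus a term whose sum $\sum'$ is at most $Ch$. Applying (2.3) to $H$ and $E^2$, we get
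$$\sum{}'E^2\le C\sum{}'b\,E^*+Ch\le\tfrac12\sum{}'E^2+C\sum{}'\min(b,b^2)+Ch .$$
In the last step we used Young's inequality where $b\le1$, and $E^*\le C$ where $b>1$. This proves (8.2).

Apply (8.2) to $U^\nu$ and $U_h$. Then (8.1) becomes
$$\Delta_{\nu-1}-\Delta_\nu\ge\frac{h^2\Delta_\nu^2}{C(\Delta_\nu+\epsilon)} .$$
While $\Delta_\nu\ge\epsilon$, each sweep divides it by at least $1+h^2/C$. It therefore falls below $\epsilon$ within $Ch^{-2}\log(1/h)$ sweeps. After that, $\epsilon/\Delta_\nu$ increases by at least $h^2/C$ in each sweep, and the theorem follows.

**9. Example and remarks.** 1. Let $\Omega$ be the annulus $1<|x|<R$. Let $\phi=0$ on the outer circle and $\phi=c>\operatorname{arcosh}R$ on the inner one. Then $u=\operatorname{arcosh}R-\operatorname{arcosh}|x|$ is a catenoid, and (a), (b), (c) hold. We find
$$\Lambda=2^{-1/3}\alpha\,(c-\operatorname{arcosh}R)\int_0^{2\pi}|\cos\theta\sin\theta\,(\cos\theta-\sin\theta)|^{2/3}\,d\theta .$$

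2. Suppose that (c) holds, $\Gamma$ is not empty, and $j$ has one sign on it. By the strong maximum principle $\omega$ has no zero in $\Omega$. Thus the mean error on every closed disc in $\Omega$ is exactly of order $h^{2/3}$, although $u$ is analytic there.

3. Theorems 3.1 and 6.1 allow a wall to end on a boundary curve. We have not proved Theorem 7.1 or the second part of Theorem 8.1 in that case.
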